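# The Adaptive Design Effect: When Clustered Samples Beat Independent Ones

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose we estimate a cutoff from clustered observations, and may decide as we go which cluster to measure next. With cluster sizes fixed in advance, positive correlation lowers the effective sample size. Can adaptive sizes raise it above the number of measurements? We answer this for random-effects clusters. If we see only which side of the cutoff each observation falls on, the answer is no: for every cluster law and every level, the best design effect is exactly one. If we see the scores, the answer can be yes at every level except the median. We find the smallest possible design effect at each level $p$. It is $49/76$ at the 95th percentile and is asymptotic to $4\sqrt{1-p}$ in the upper tail. For Gaussian clusters we find the best design effect to leading order in the tail. At score correlation one half, it is $(1-p)^{1/3+o(1)}$. A single cutoff procedure attains these gains in large samples without knowing the cluster law.

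## 1. Choosing whom to test next

### 1.1 A classroom example

We want the 95th percentile of pupils' scores. One classroom in four is an advanced class, whose pupils come at random from the top quarter of the population. Pupils in the other classrooms come from the remaining three quarters. We do not know which classrooms are advanced.

If we test four pupils per classroom, 1,000 tests are worth about 679 independent observations. If we test one per classroom, they are worth 1,000.

Now test one pupil, and test three classmates only when the first score is in the top quarter. Give each classroom the same total weight. An advanced class has one fifth of its pupils above the cutoff. A classroom's observed fraction above the cutoff therefore has variance $7/400$, and costs $7/4$ tests on average. An independent observation has variance $19/400$ and costs one test. The design effect is
$$\frac{(7/400)(7/4)}{19/400}=\frac{49}{76}.$$
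Thus 1,000 positively correlated observations are worth about 1,551 independent ones.

This rule used more than the side of the cutoff on which the first score fell. We show that it had to. We also show that no population and no rule can improve on $49/76$ at this level.

### 1.2 The results

Noonan (2026) studies *coverage*, the population fraction below an estimated cutoff. For clusters of fixed size $m$, he shows that its variance is inflated by $1+(m-1)\rho_I(p)$. Here $\rho_I(p)$ is the within-cluster correlation of the exceedance indicators. In that setting the indicators determine precision, and sizes that depend on the scores are a complication. We ask what happens when such sizes are chosen on purpose.

| What the design sees | Cluster law | Best design effect at level $p\ge1/2$ |
|---|---|---|
| Indicators | Any | $1$ |
| Scores | Most favourable | $\dfrac{(2m-1)^2}{m(m^2+m-1)}$, where $m(m+1)=\dfrac1{1-p}$ |
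| Scores | Gaussian, correlation $\rho$ | $(1-p)^{\min\{(1-\rho)/(1+\rho),\ \rho/(2-\rho)\}+o(1)}$ as $p\to1$ |

Sections 2, 3 and 4 prove the three rows. Section 5 turns the designs into cutoffs and allows a cost for opening a cluster. Section 6 compares the results with earlier work, and Section 7 states their limits.

## 2. Indicators never beat independent sampling

### 2.1 Setup

We assume:

- **(A1)** The cluster distributions $G_1,G_2,\ldots$ are i.i.d. random probability measures on $\mathbb R$, with law $\Pi$. Given these, all scores are independent, and the scores $S_{j,1},S_{j,2},\ldots$ of cluster $j$ have law $G_j$.
- **(A2)** The marginal CDF $F$ of a score is continuous.

Fix $p\in[1/2,1)$ and a point $t$ with $F(t)=p$. Lower levels follow by reflection. Write
$$Y=\mathbb 1\{S>t\},\qquad \theta=G((t,\infty)),\qquad \alpha=\mathbb E\theta=1-p.$$
Then $\rho_I(p)=\operatorname{Var}\theta/(\alpha p)$. Following Woodruff (1952), we first estimate the fraction $\alpha$ and invert afterwards.

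At each step, a *design* either stops or measures one more member of a new or previously opened cluster. It chooses using all observations so far and an independent random seed. Its total number of measurements $N$ is bounded by some constant. It returns an estimate $\hat\alpha$ that is unbiased for $\mathbb E\theta$ under every $\Pi$, with $t$ held fixed. Its design effect is
$$D=\frac{\mathbb EN\cdot\operatorname{Var}\hat\alpha}{\alpha p}.$$
This is the expected sample size divided by the effective sample size.

An *indicator design* uses the scores only through the indicators $Y$. Let $D_{\rm ind}(\Pi,p)$ be the infimum of $D$ over indicator designs. Let $D_*(\Pi,p)$ be the infimum over all designs. Measuring one member per cluster gives $D_*\le D_{\rm ind}\le1$.

### 2.2 Statement and proof

> **Theorem 1.** Under (A1)–(A2), $D_{\rm ind}(\Pi,p)=1$ for every $\Pi$ and $p$.

The proof has two steps. We reduce an arbitrary design to a stopping time in one cluster. We then perturb $\Pi$ so that no stopping time collects information faster than the first measurement does.

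Let $s$ and $g$ be bounded functions of $\theta$, with $\mathbb Es=0$. For small $\epsilon$, reweight $\Pi$ by $1+\epsilon s$, and multiply each $G$ by the density $1+\epsilon g\,(Y-\theta)$. This preserves (A1)–(A2). At $\epsilon=0$, the target changes at rate
$$\dot\alpha=\mathbb E[s\theta]+\mathbb E[g\theta(1-\theta)].$$

Consider one cluster. Let $\mathcal F_l$ be generated by its first $l$ observations, which are indicators or scores according to the class of designs. Put
$$Z_l=s+g\sum_{j\le l}(Y_j-\theta),\qquad L_l=\mathbb E[Z_l\mid\mathcal F_l],\qquad i=g^2\theta(1-\theta).$$
Then $L_l$ is a martingale with $L_0=0$. For a bounded stopping time $\tau$, Wald's identities conditional on $G$ give
$$\mathbb EL_\tau^2=\mathbb Es^2+\mathbb E[i\tau]-\mathbb E\operatorname{Var}(Z_\tau\mid\mathcal F_\tau).\tag{1}$$

> **Lemma 1.** Suppose $\mathbb EL_\tau^2\le I\,\mathbb E\tau$ for every bounded stopping time. Then each design in the class has Fisher information at most $I\,\mathbb EN$ at $\epsilon=0$. Consequently $D\ge\dot\alpha^2/(I\alpha p)$.

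**Proof.** Let $N_j$ count the measurements in cluster $j$. The design's choice rules do not involve $\epsilon$. The likelihood ratio of its record is therefore the product of the clusters' likelihood ratios. It is a polynomial in $\epsilon$ with bounded coefficients, and its derivative at zero is $L=\sum_jL_{j,N_j}$.

Each measurement changes one summand, by an amount with mean zero given the whole past. Hence the summands are orthogonal. Now fix the seed and the full sequences of all clusters other than $j$. Then $N_j$ is a stopping time for cluster $j$, so $\mathbb EL_{j,N_j}^2\le I\,\mathbb EN_j$. Summing gives $\mathbb EL^2\le I\,\mathbb EN$.

Unbiasedness gives $\operatorname{Cov}(\hat\alpha,L)=\dot\alpha$. Apply the Cauchy–Schwarz inequality. $\square$

**Proof of Theorem 1.** Let $r=\alpha/p\le1$, and define
$$d=p\theta+\alpha(1-\theta),\qquad u=\frac{\theta-\alpha}{d},\qquad \eta=-\mathbb Eu.$$
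The function $u$ is concave in $\theta$ and vanishes at $\alpha$, so $\eta\ge0$. Choose
$$s=u+\eta,\qquad g=\frac{2\alpha}{d}.$$
Direct calculation gives $g(1-\theta)=1-u$ and $g\theta=r(1+u)$. Thus $i=r(1-u^2)$. After $h$ ones and $k$ zeros,
$$Z_{h+k}=\eta+h-kr+(1-h-kr)\,u.\tag{2}$$

In particular, $L_1=1+\eta$ when $Y_1=1$. Since $L_1$ has mean zero, it equals $-r(1+\eta)$ when $Y_1=0$. Set
$$I=\mathbb EL_1^2=r(1+\eta)^2.$$
Also $\dot\alpha=\mathbb E[Y_1L_1]=\alpha(1+\eta)$, so $\dot\alpha^2=I\alpha p$. It remains to check the hypothesis of Lemma 1.

Write $I-i=r\xi$, where $\xi=2\eta+\eta^2+u^2\ge0$. A stopping time is either identically zero or at least one. In the second case, let $k$ be its value on the all-zero sequence. It cannot stop before time $k$ unless it has seen a one. Therefore
$$\mathbb E[\tau\mid\theta]\ge\sum_{l=0}^{k-1}(1-\theta)^l.$$

The event that the first $k$ indicators vanish is an atom of $\mathcal F_\tau$. By (2), it contributes $(1-kr)^2B_k$ to $\mathbb E\operatorname{Var}(Z_\tau\mid\mathcal F_\tau)$, where
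$$B_k=\min_{a\in\mathbb R}\mathbb E[(1-\theta)^k(s-a)^2].$$
Equation (1) now gives
$$I\,\mathbb E\tau-\mathbb EL_\tau^2\ \ge\ J_k:=r\,\mathbb E\Big[\xi\sum_{l=0}^{k-1}(1-\theta)^l\Big]+(1-kr)^2B_k-\mathbb Es^2.\tag{3}$$
For $\tau=1$ this is an equality, because $Z_1$ is constant on $\{Y_1=1\}$. Hence $J_1=0$. Appendix A.1 proves that $J_k\ge0$ for every $k\ge1$. $\square$

### 2.3 Interpretation and scope

A natural plan is to measure more members of a cluster after finding an exceedance. This plan does find more exceedances per measurement. Theorem 1 shows that it cannot estimate their population frequency more precisely than independent sampling. That remains true if the plan is tuned to the true law and can return to earlier clusters.

Unbiasedness is not the cause. Appendix A.2 gives a local minimax bound with the same constant for arbitrary estimators.

## 3. Scores can beat independent sampling

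### 3.1 The range left open by the indicators

The law of $\theta$ determines the joint law of all the indicators. It does not determine $D_*$.

Put $\sigma=\sqrt{\theta(1-\theta)}$. Let $\kappa$ be the largest solution of
$$\mathbb E\max(\sigma,\kappa)^2=\alpha p,\qquad\text{and set }M=\max(\sigma,\kappa).$$
Since $\mathbb E\sigma^2=\alpha p-\operatorname{Var}\theta$, this solution exists and is positive. Moreover,
$$\operatorname{Var}\theta=\mathbb E[M^2-\sigma^2]\le\kappa^2,\tag{4}$$
and $M^2-\sigma^2$ vanishes unless $M=\kappa$.

> **Theorem 2.** Under (A1)–(A2),
> $$\frac{(\mathbb EM)^2}{\alpha p}\le D_*(\Pi,p)\le1.$$
> The lower bound is attained whenever $\theta$ is almost surely a function of a single score. For every law of $\theta$, each bound is attained by some $\Pi$.

**Proof.** Take $s=(\theta-\alpha)/\kappa$ and $g=1/M$. Then $i=\sigma^2/M^2\le1$. By (4),
$$\mathbb Es^2=\mathbb E\frac{M^2-\sigma^2}{M^2}=1-\mathbb Ei,\qquad
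\dot\alpha=\mathbb E\frac{M^2-\sigma^2}{M}+\mathbb E\frac{\sigma^2}{M}=\mathbb EM.$$
For $\tau\ge1$, equation (1) gives $\mathbb EL_\tau^2\le1+\mathbb E[i(\tau-1)]\le\mathbb E\tau$. Lemma 1 yields the lower bound.

Suppose next that $\theta=\chi(S_1)$ almost surely, for a measurable $\chi:\mathbb R\to[0,1]$. Measure $S_1$, and let $\ell\ge1$ be the value of $M/\kappa$ at $\chi(S_1)$. Round $\ell$ at random to an adjacent integer $T$ with conditional mean $\ell$. Measure $T$ members in all. Put $\tilde S_l=S_l$ if $\chi(S_l)=\chi(S_1)$, and $\tilde S_l=S_1$ otherwise. Define
$$H(x)=\chi(S_1)+\frac1\ell\sum_{l=1}^T\big(\mathbb 1\{\tilde S_l>x\}-\chi(S_1)\big).\tag{5}$$

Under any $G$, swapping $S_1$ and $S_l$ on the event $\{\chi(S_1)=\chi(S_l)\}$ preserves their joint law. So $(\chi(S_1),\tilde S_l)$ has the law of $(\chi(S_1),S_1)$. It follows that $\mathbb E[H(x)\mid G]=G((x,\infty))$ for every $G$, even when $\chi$ is wrong. When $\chi$ is right,
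$$\operatorname{Var}H(t)=\operatorname{Var}\theta+\kappa\,\mathbb E[\sigma^2/M]=\kappa\,\mathbb EM,\qquad \mathbb ET=\mathbb EM/\kappa.$$
This attains the lower bound.

Finally, fix a law of $\theta$. Choose Borel injections $\phi_1$ and $\phi_0$ of $[0,1]^2$ into $(t,\infty)$ and $(-\infty,t)$. Let $S=\phi_Y(\theta,U)$, with a fresh uniform $U$ for each member. This score has a continuous marginal and determines $\theta$.

For the upper bound, take instead $G=\theta G_++(1-\theta)G_-$, with fixed continuous laws $G_\pm$ on the two sides of $t$. The martingale $L_l$ is then the same for scores as for indicators. The proof of Theorem 1 gives $D_*=1$. $\square$

Together with (4), Theorem 2 gives $D_*\ge\rho_I(p)$. The indicator correlation limits the possible gain, but does not say whether any gain is available.

### 3.2 The largest gain at each level

> **Theorem 3.** Let $m\ge1$ be the real number with $m(m+1)=1/\alpha$. Then
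> $$\min_\Pi D_*(\Pi,p)=\frac{(2m-1)^2}{m(m^2+m-1)}.$$

**Proof.** Let $\psi(\theta)=(\sigma-\kappa)_+^2=(M-\kappa)^2$. Expanding the square gives
$$2\kappa\,\mathbb EM=\alpha p+\kappa^2-\mathbb E\psi(\theta).$$

We first bound the last term. Where $\sigma>\kappa$, we have $\psi''=\kappa/(2\sigma^3)-2$. Thus $x\mapsto\psi(\min(x,1/2))$ is continuously differentiable, vanishes near zero, and is convex and then concave. It dominates $\psi$. Its least concave majorant follows a chord from the origin to some $a_0\le1/2$, and then follows the function. Jensen's inequality gives
$$\mathbb E\psi(\theta)\le w\,\psi(a),\qquad a=\max(a_0,\alpha),\quad w=\alpha/a\in[2\alpha,1].$$

Since $\psi(a)\le(\sqrt{a(1-a)}-\kappa)^2$,
$$2\kappa\,\mathbb EM\ge(1-w)\Big(\frac{\alpha^2}{w}+\kappa^2\Big)+2\kappa\sqrt{\alpha(w-\alpha)}.$$
The arithmetic–geometric mean inequality then gives
$$\mathbb EM\ge f(w):=\frac{\alpha(1-w)}{\sqrt w}+\sqrt{\alpha(w-\alpha)}.$$

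The derivative $f'(w)$ has the sign of
$$w^3-\alpha(w-\alpha)(1+w)^2=\{w^2-\alpha(1+w)\}\{w-\alpha(1+w)\}.$$
The second factor is nonnegative on $[2\alpha,1]$. The first changes from negative to positive at $w=1/m$. Hence
$$\mathbb EM\ge f(1/m)=\alpha(2m-1)/\sqrt m.$$
As $p/\alpha=m^2+m-1$, Theorem 2 gives the stated lower bound.

For equality, let $G$ be uniform on $(1-1/m,1)$ with probability $1/m$, and uniform on $(0,1-1/m)$ otherwise. Then $F$ is uniform. One score determines $\theta$, which is $1/(m+1)$ or zero. Here $\kappa=\alpha\sqrt m$, and $M$ equals $m\kappa$ or $\kappa$, respectively. So $\mathbb EM=f(1/m)$, and Theorem 2 shows that the bound is attained. $\square$

| Level $p$ | 0.50 | 0.80 | 0.90 | 0.95 | 0.99 | 0.999 |
|---|---|---|---|---|---|---|
| Smallest design effect | 1 | 0.931 | 0.797 | 0.645 | 0.345 | 0.121 |

The denominator in Theorem 3 exceeds the numerator by $(m-1)^3$. The median is therefore the only level at which independent sampling is optimal for every cluster law.

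The extremal design compares each score with just two thresholds, $t$ and $1-1/m$. One threshold allows no gain, while two can give the largest gain possible.

## 4. Gaussian clusters in the tail

The extremal population has clusters that one score identifies perfectly. Large gains do not require this. Let $S_{j,l}=A_j+X_{j,l}$, with independent $A_j\sim\mathcal N(0,\rho)$ and $X_{j,l}\sim\mathcal N(0,1-\rho)$. Increasing transformations of the scores do not change $D_*$, so the result covers every continuous marginal with this copula.

> **Theorem 4.** Fix $0<\rho<1$ and write $\mu_\nu=\mathbb E\theta^\nu$. As $p\to1$,
> $$D_*(\Pi,p)\sim\frac{(\sqrt{\mu_2}+\mu_{1/2})^2}{\alpha}
> =\alpha^{\min\{(1-\rho)/(1+\rho),\ \rho/(2-\rho)\}+o(1)}.$$

**Proof.** Here $t=\Phi^{-1}(p)\to\infty$, and $\theta=\theta(A)$ with $\theta(a)=1-\Phi((t-a)/\sqrt{1-\rho})$. For $\nu>0$,
$$\min_x\Big\{\frac{x^2}{\rho}+\frac{\nu(1-x)_+^2}{1-\rho}\Big\}=\frac{\nu}{1-\rho+\nu\rho}.$$
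Laplace's method and the normal tail estimate give
$$\mu_\nu=\alpha^{\nu/(1-\rho+\nu\rho)+o(1)},\qquad
t^4\,\theta(2\sqrt t)^\nu=\alpha^{\nu/(1-\rho)+o(1)}=o(\mu_\nu).\tag{6}$$
This proves the exponent formula. It also gives $\alpha^2=o(\mu_2)$ and $\alpha=o(\mu_{1/2})$.

*Lower bound.* We have $M\ge\sqrt{\operatorname{Var}\theta}$ by (4), and $M\ge\sigma\ge\sqrt\theta-\theta$. Use the first inequality on $\{A\le2\sqrt t\}$ and the second on its complement:
$$\mathbb EM\ge\sqrt{\mu_2-\alpha^2}\;\mathbb P(A\le2\sqrt t)+\mu_{1/2}-\theta(2\sqrt t)^{1/2}-\alpha.$$
By (6), the right side is asymptotic to $\sqrt{\mu_2}+\mu_{1/2}$. Apply Theorem 2.

*Upper bound.* Treat a cluster in three stages.

1. Measure $S_1$. Continue with probability $\pi(S_1)$, which is one if $S_1>\sqrt t$ and $t^{-4}$ otherwise. If we stop, return $H\equiv0$.
2. Measure $\lceil t^3\rceil$ new members, and let $\hat A$ be their mean.
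3. Measure $T'=\big\lceil\sqrt{\theta(\hat A_+)/\mu_2}\,\big\rceil$ further members. Let $H(x)$ be the fraction of these above $x$, divided by $\pi(S_1)$.

For every $G$, this gives $\mathbb E[H(x)\mid G]=G((x,\infty))$.

The function $a\mapsto\log\theta(a_+)$ is Lipschitz with constant $Ct$, where $C$ depends only on $\rho$. Put $R=\exp(Ct|\hat A-A|/2)$. Then
$$\sqrt{\theta(A)}/R\le\sqrt{\theta(\hat A_+)}\le R\sqrt{\theta(A_+)}.$$
The error $\hat A-A$ is centred normal with variance at most $t^{-3}$, and is independent of $(A,S_1)$. Hence $\mathbb ER\to1$.

We continue with probability at most $t^{-4}+e^{-t/2}$. The second stage and the rounding in the third therefore cost $o(1)$ measurements on average. The expected total is at most
$$1+o(1)+\mathbb ER\,\frac{\mu_{1/2}+\theta(0)^{1/2}}{\sqrt{\mu_2}}\sim1+\frac{\mu_{1/2}}{\sqrt{\mu_2}}.$$

Let $w(A)=\mathbb E[1/\pi(S_1)\mid A]$. It is at most $t^4$ everywhere, and at most $1+t^4e^{-t/2}$ when $A>2\sqrt t$. By (6), $\mathbb E[w\theta^\nu]\sim\mu_\nu$. Thus
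$$\mathbb EH(t)^2\le\mathbb E\big[w\,(\theta^2+\theta/T')\big]\le(1+o(1))\big(\mu_2+\sqrt{\mu_2}\,\mu_{1/2}\big).$$
Multiplying the last two bounds completes the proof. $\square$

For every $0<\rho<1$, the gain over independent sampling is unbounded in the tail. Its exponent is largest at $\rho=1/2$, where it equals $1/3$.

For $\rho>1/2$, the term $\mu_2$ dominates and $D_*\sim\rho_I(p)$. In that range, the correlation that inflates the fixed-size variance is itself the best adaptive design effect.

## 5. Using the result

### 5.1 A cutoff that needs no knowledge of the cluster law

The designs above were tuned to $\Pi$ and to the unknown cutoff. A small pilot sample removes that requirement.

Define a *rule* to be a procedure that measures $T\ge1$ members of one cluster and returns a nonincreasing, right-continuous function $H$. We require $\mathbb E[H(x)\mid G]=G((x,\infty))$ for all $G$ and $x$. We also require that $T$ and $|H|$ be bounded by a constant $K$, which may depend on the rule. Its design effect is $D(H)=\mathbb ET\cdot\operatorname{Var}H(t)/(\alpha p)$. The constructions in (5) and Section 4 are rules.

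> **Proposition 1.** Fix $p$ and a countable list of rules. There is a sequence of sampling procedures and cutoffs $\hat q$, depending only on $p$ and the list, such that under every $\Pi$ satisfying (A1)–(A2),
> $$\sqrt N\,\{F(\hat q)-p\}\xrightarrow{d}\mathcal N\big(0,\ p(1-p)\inf_HD(H)\big).$$
> Here $N$ counts all measurements, including the pilot.

**Proof.** Let $b\to\infty$ and $b_0=\lceil\sqrt b\rceil$. Among the first $\log b$ rules, keep those with $K\le\log b$. Let $\tilde t$ be the sample $p$-quantile of $b_0$ scores from separate clusters. Then $F(\tilde t)-p=O_P(b^{-1/4})$.

Run each retained rule on $b_0$ new clusters. Select the rule with the smallest empirical value of $\mathbb ET\cdot\operatorname{Var}H(\tilde t)$. Monotonicity gives $\mathbb E|H(x)-H(t)|=|F(x)-p|$, so
$$|\operatorname{Var}H(x)-\operatorname{Var}H(t)|\le4K|F(x)-p|.\tag{7}$$
Chebyshev's inequality, a union bound and (7) show that every empirical value is within $o_P(1)$ of $\alpha pD(H)$, uniformly over retained rules. Each fixed rule is eventually retained. The selected design effect therefore converges in probability to the infimum, which is positive by Theorem 3.

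Run the selected rule on $b$ new clusters and average its outputs to get $\bar H$. Set $\hat q=\inf\{x:\bar H(x)\le\alpha\}$. Condition on the pilot and put $n=b\,\mathbb ET$. For fixed $y$, let $x_b$ be the largest point with $F(x_b)=p+y/\sqrt n$. As in Noonan's count inversion,
$$\{\sqrt n\,(F(\hat q)-p)\le y\}=\{\bar H(x_b)\le\alpha\}.$$
The summands have mean $\alpha-y/\sqrt n$. By (7), $n\operatorname{Var}\bar H(x_b)=\alpha pD(H)+o(1)$. The Berry–Esseen error is $O(K^{3/2}/\sqrt b)$, which vanishes. Finally, the pilot uses $O(\sqrt b\log^2b)$ measurements, so $N/n\to1$ in probability. $\square$

One list serves for both of our constructions. Replace each tuning constant by a rational number. Replace each tuning function by a step function with finitely many rational breakpoints and values. These functions include the map to normal scores and the map from $\hat A$ to $T'$.

Unbiasedness holds for all such choices. By bounded convergence, their design effects approach those of the rules used in Theorems 3 and 4. At each level, one procedure thus achieves both sets of gains, without being told $\rho$ or $F$.

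### 5.2 When opening a cluster has a cost

Suppose a measurement costs one unit and opening a cluster costs $c\ge0$ more. Measure performance by expected cost times variance, divided by $\alpha p$.

> **Corollary 1.** Every indicator design has performance at least $1+c\rho_I(p)$. The fixed size $m=\max(1,\lceil c\rceil)$ has performance at most twice this value.

**Proof.** Let $N_{\rm cl}$ count the opened clusters. With $s=\theta-\alpha$ and $g=0$, we have $\mathbb EL_\tau^2\le\operatorname{Var}\theta\cdot\mathbb P(\tau\ge1)$. The proof of Lemma 1 then gives $\mathbb EN_{\rm cl}\cdot\operatorname{Var}\hat\alpha\ge\alpha p\rho_I$. Adding $c$ times this inequality to Theorem 1 proves the lower bound.

For the fixed size, $c\le m\le c+1$ gives
$$(c+m)\{\rho_I+(1-\rho_I)/m\}\le2(1+c\rho_I).\qquad\square$$

This size does not depend on the level or on the cluster law. Adapting to indicators can at most halve its cost.

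## 6. Relation to existing methods

### 6.1 Clustered quantiles and adaptive surveys

The design effect is due to Kish (1965), and CDF inversion for survey quantiles to Woodruff (1952). Noonan (2026) derives the coverage law for fixed or noninformative sizes. Our question arises from his discussion of informative sizes and of collecting more observations.

Taking more observations where a rare trait has appeared is the idea of adaptive cluster sampling (Thompson, 1990). Salehi and Smith (2005) and Brown et al. (2008) give two-stage versions close to our classroom rule. These papers construct particular designs and compare their variances on given populations. That adaptive designs can help is their observation. Our results concern the optimum over all designs, in the model (A1).

### 6.2 Sequential information bounds

Wolfowitz (1947) extended the Cramér–Rao inequality to sequential sampling, and DeGroot (1959) studied efficient sampling plans for a single coin. Theorem 1 reduces to their bound when $\theta$ is constant.

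For random $\theta$, applying that bound within a cluster gives variance at least $\operatorname{Var}\theta+\mathbb E[\sigma^2/\mathbb E(T\mid\theta)]$. Optimizing this expression yields only the lower bound of Theorem 2, which can be arbitrarily close to zero. Theorem 1 also accounts for the information lost because the design does not know $\theta$.

The closest work on populations of coins is Lee and Valiant (2021). They find, up to constant factors, the adaptive cost of estimating the fraction of coins whose bias is above one half, under a gap condition. They reduce many-coin algorithms to single-coin ones, and Lemma 1 is a Fisher-information counterpart of that step. Our target is the mean bias. Our bound has the exact constant for every mixing law.

### 6.3 Allocation and splitting

The allocation $M/\kappa$ is Neyman's (1934), with a floor of one measurement. Cannamela, Garnier and Iooss (2008) use optimal allocation for quantiles when an auxiliary model supplies the strata. The rule in Section 4 is a form of splitting with random termination (Kahn and Harris, 1951). We claim none of these devices.

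To our knowledge, the new results are the impossibility in Theorem 1, the extremal value in Theorem 3, and the matching Gaussian bounds in Theorem 4.

## 7. Scope and further questions

Assumption (A1) supplies as many members as a design requests. Small clusters restrict the available designs. Negatively correlated clusters fall outside the model and can beat independent sampling without any adaptation.

Proposition 1 holds at a fixed level as the sample grows. Theorem 4 then lets the level approach one. Neither gives the sample size needed for a stated gain, and the Gaussian rule was chosen for its proof rather than for moderate levels.

Two questions remain. We have no closed form for $D_*$ under a general cluster law at a fixed level. We also do not know the best constant in place of two in Corollary 1.

## Appendix A. Technical details

### A.1 The inequality $J_k\ge0$

Keep the notation of the proof of Theorem 1. Put $\delta=1-2\alpha=(1-r)p$, so that $d=\alpha+\delta\theta$. Define
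$$V=\mathbb Es^2,\quad W=\mathbb E[\theta s^2],\quad \gamma=\mathbb E[\theta s],\quad \xi_0=\mathbb E\xi,\quad \xi_1=\mathbb E[\theta\xi].$$
Then $W\le V$, and $\gamma^2\le\alpha W$ by Cauchy–Schwarz.

**Two moment bounds.** We claim that
$$\xi_1\le2rV+2(1-r)W,\qquad \xi_1\le2\alpha\xi_0.\tag{8}$$

The identity $\mathbb E[du]=0$ gives $\delta\,\mathbb E[\theta u]=\alpha\eta$. Also,
$$\gamma=\mathbb E[\theta u]+\alpha\eta=\mathbb E[(\theta-\alpha)u]=\mathbb E[du^2]\ge0.$$
Together these imply $2\alpha\eta=(1-r)\gamma$ and $\mathbb E[\theta u]=(1+r)\gamma/2\ge0$. Therefore
$$\xi_1=(1-r)\gamma+\alpha\eta^2+\mathbb E[\theta u^2]\le(1-r)\gamma+W.$$

Using $\mathbb E[du]=0$ again, $\gamma\le\mathbb E[ds^2]=pW+\alpha(V-W)$. Since $(1-r)p\le1$ and $(1-r)\alpha\le2r$, we get $\xi_1\le2W+2r(V-W)$. This is the first bound.

For the second, $d\ge p\theta$ gives $(1-r)\gamma\ge\delta\,\mathbb E[\theta u^2]$. Hence
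$$2\alpha\xi_0-\xi_1\ge(1-r)\gamma+2\alpha\,\mathbb Eu^2-\mathbb E[\theta u^2]\ge(\delta+2\alpha-1)\,\mathbb E[\theta u^2]=0.$$

**The case $k\le1/r$.** For real $x\in[1,1/r]$, we have $x\alpha\le p<1$. Define
$$Q(x)=r\Big\{x\xi_0-\frac{x(x-1)}2\xi_1\Big\}+(1-xr)^2\Big\{V-xW-\frac{x^2\gamma^2}{1-x\alpha}\Big\}-V.$$
The second expression in braces equals $\min_a\mathbb E[(1-x\theta)(s-a)^2]$. Substituting $(1-\theta)^l\ge1-l\theta$ throughout (3) gives $J_k\ge Q(k)$. Nothing is lost when $k=1$, so $Q(1)=J_1=0$.

Subtracting $Q(1)$ from $Q(x)/x$ gives
$$\frac{Q(x)}x=(x-1)r\Big\{-\frac{\xi_1}2+rV+(2-r-xr)W\Big\}-\gamma^2\Delta,\qquad
\Delta=\frac{x(1-xr)^2}{1-x\alpha}-\frac{(1-r)^2}{p}.$$
Because $r>\alpha$, the ratio $(1-xr)/(1-x\alpha)$ is at most its value $(1-r)/p$ at $x=1$. Thus
$$\Delta\le\frac{1-r}{p}(x-1)(1-r-xr)\le\frac{(x-1)(1-xr)}{p}.$$
With $\gamma^2\le\alpha W$ and (8), this yields
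$$\frac{Q(x)}x\ge(x-1)r\Big\{-\frac{\xi_1}2+rV+(1-r)W\Big\}\ge0.$$

**The case $k>1/r$.** Take $x=1/r$. The inequality $Q(x)\ge0$ reads
$$r\Big\{x\xi_0-\frac{x(x-1)}2\xi_1\Big\}\ge V.$$
It suffices to show that $\mathbb E[\xi\sum_{l=0}^{k-1}(1-\theta)^l]$ is at least the expression in braces.

If $x\ge2$, Taylor's theorem gives
$$\sum_{l=0}^{k-1}(1-\theta)^l\ge\frac{1-(1-\theta)^x}{\theta}\ge x-\frac{x(x-1)}2\theta,$$
with the middle term read as $x$ at $\theta=0$. Multiply by $\xi\ge0$ and take expectations.

If $x<2$, then $k\ge2$, and the expectation is at least $2\xi_0-\xi_1$. Since $1+x=1/\alpha$,
$$2\xi_0-\xi_1-\Big\{x\xi_0-\frac{x(x-1)}2\xi_1\Big\}=(2-x)\Big(\xi_0-\frac{\xi_1}{2\alpha}\Big).$$
This is nonnegative by (8). $\square$

### A.2 Biased estimators

> **Proposition 2.** For every $\Pi$, there are $h_0>0$ and a continuous curve of cluster laws $\Pi_a$, $a\in[\alpha-h_0,\alpha]$, with $\Pi_\alpha=\Pi$ and $\mathbb E_a\theta=a$, having the following property. For $0<h\le h_0$, any procedure that adaptively observes at most $n$ indicators and returns any estimate satisfies
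> $$\sup_{\alpha-h\le a\le\alpha}\mathbb E_a(\hat\alpha-a)^2\ge\Big\{\frac{n}{(\alpha-h)(p+h)}+\frac{4\pi^2}{h^2}\Big\}^{-1}.$$

Taking $h=n^{-1/4}$ makes the right side asymptotic to $p(1-p)/n$.

**Proof.** A pair of functions $x,y\in C[0,1]$ defines a cluster law as follows. Tilt each $G$ by $e^{x(\theta)Y}$, reweight $\Pi$ by $e^{y(\theta)}$, and normalize both.

Solve $\dot x=g$ and $\dot y=s$ from $x=y=0$. Here $g$ and $s$ are the functions in the proof of Theorem 1, computed for the current law and evaluated at the tilted exceedance rate. The denominator $d$ stays bounded away from zero. The vector field is therefore locally Lipschitz in the supremum norm, and a local solution exists.

The current mean $a$ satisfies $\dot a=a(1+\eta)>0$. Run the solution backwards, so that $a\le1/2$, and use $a$ as its parameter. At each point, the derivative of the curve is the perturbation used in Theorem 1. The information bound in Lemma 1 does not use unbiasedness. It shows that the Fisher information for $a$ is at most $n/\{a(1-a)\}$.

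The van Trees inequality (Gill and Levit, 1995) applies to a smooth prior density that vanishes at its endpoints. It bounds Bayes squared error below by the reciprocal of the average Fisher information plus the prior's information. A squared-sine prior on an interval of length $h$ has information $4\pi^2/h^2$. This gives the claim. $\square$

## References

Brown, J. A., Salehi, M. M., Moradi, M., Bell, G. and Smith, D. R. (2008). An adaptive two-stage sequential design for sampling rare and clustered populations. *Population Ecology* 50.

Cannamela, C., Garnier, J. and Iooss, B. (2008). Controlled stratification for quantile estimation. *Annals of Applied Statistics* 2. arXiv:0802.2426.

DeGroot, M. H. (1959). Unbiased sequential estimation for binomial populations. *Annals of Mathematical Statistics* 30.

Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* 1.

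Kahn, H. and Harris, T. E. (1951). Estimation of particle transmission by random sampling. *National Bureau of Standards Applied Mathematics Series* 12.

Kish, L. (1965). *Survey Sampling*. Wiley.

Lee, J. C. H. and Valiant, P. (2021). Uncertainty about uncertainty: optimal adaptive algorithms for estimating mixtures of unknown coins. *Proceedings of SODA*. arXiv:1904.09228.

Neyman, J. (1934). On the two different aspects of the representative method. *Journal of the Royal Statistical Society* 97.

Noonan, A. (2026). The exceedance design effect: effective sample size for thresholds under clustering. arXiv:2608.21262.

Salehi, M. M. and Smith, D. R. (2005). Two-stage sequential sampling: a neighborhood-free adaptive sampling procedure. *Journal of Agricultural, Biological, and Environmental Statistics* 10.

Thompson, S. K. (1990). Adaptive cluster sampling. *Journal of the American Statistical Association* 85.

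Wolfowitz, J. (1947). The efficiency of sequential estimates and Wald's equation for sequential processes. *Annals of Mathematical Statistics* 18.

Woodruff, R. S. (1952). Confidence intervals for medians and other position measures. *Journal of the American Statistical Association* 47.
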